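# How Much Can Data Corruptions Add to Sub-population Shifts? A Sharp $d^{1/3}$ Law for Convex Losses on Gaussian-Smoothed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet, Cui, Li and Liu measure the stability of a model by the least cost $\mathfrak R$ of reweighting and moving the data until the risk reaches a threshold. Earlier work allowed only reweighting, which gives a criterion $\mathfrak S$. We determine how far apart the two can be when reweighting is priced by Kullback–Leibler divergence, the loss is convex in the $d$ movable features, and these features contain independent standard Gaussian noise. We prove an explicit lower bound on $\mathfrak R$ in terms of $\mathfrak S$, $d$ and the number of affine pieces of the loss, and we construct losses that attain it asymptotically. In particular, if movement costs $\theta_1$ per unit of squared distance and $\rho$ is fixed, the largest $\mathfrak S$ compatible with $\mathfrak R\le\rho$ is $(\frac34+o(1))\,d^{1/3}(\rho/\theta_1)^{2/3}$. The order $d^{1/3}$ persists when Gaussian noise is replaced by a bound on the Hessian of the log-density. For the 0/1 loss with convex decision regions, the same method gives a sharp reverse form of Gaussian concentration.

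## 1 Introduction

A deployed model can fail because some parts of the population become more frequent, or because individual inputs are altered. Namkoong et al. (2022) and Gupta and Rothenhäusler (2023) quantify the first danger, *sub-population shifts*, by the smallest Kullback–Leibler (KL) divergence $\mathfrak S$ that produces a prescribed deterioration. Blanchet et al. (2024) add the second danger, *data corruptions*. Their criterion $\mathfrak R$ uses an optimal transport (OT) cost of Blanchet et al. (2023) that charges both for reweighting and for movement. They derive finite convex programs for convex piecewise linear losses, and they illustrate the criterion on Gaussian classes.

The purpose of the larger perturbation class is to expose instabilities that reweighting misses. We ask how far this improvement can go.

> **Q: If a model with a convex loss is stable under sub-population shifts, how unstable can it become once data corruptions are also allowed?**

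Earlier work mostly concerns the opposite implication. For Gaussian data, Talagrand's (1996) inequality turns a cheap reweighting into a cheap corruption, and isoperimetry turns test error into adversarial examples (Fawzi et al., 2018; Ford et al., 2019). Yam and Lau (2026) reduce robust accuracy under joint shifts to margins and compare the two mechanisms at small budgets. Question **Q** asks for the worst case over models, which requires a *reverse* inequality.

The closest reverse results that we know come from convex geometry. The largest Gaussian perimeter of a convex set has order $d^{1/4}$ (Ball, 1993; Nazarov, 2003; see also Nadimpalli and Pascale, 2025). Nazarov also showed that it is $O(\sqrt{\log K})$ for polytopes with $K$ facets (see Klivans et al., 2008). Valettas (2017) uses Ehrhard's (1983) inequality to bound the tails of a convex function from below in terms of its variance and gradient. For the 0/1 loss on a convex region and bounded corruption cost, combining Ball's bound with Ehrhard's inequality gives $\mathfrak S=O(\sqrt d)$.

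We show that the correct order is $d^{1/3}$, and we find the constant. The simplest case has standard Gaussian data and a convex loss. If $\mathfrak T$ denotes the corruption-only criterion, then

$$
\tfrac12\mathfrak T\ \le\ \mathfrak S\ \le\ \tfrac12\mathfrak T+\tfrac34\,d^{1/3}\,\mathfrak T^{2/3}. \tag{1.1}
$$

The left inequality is Talagrand's. In the right one, the constant $3/4$ cannot be lowered.

Our main theorems treat the joint criterion, any Gaussian-smoothed reference distribution and any number of affine pieces. We then treat classifiers with convex decision regions, reference densities with Lipschitz score, and the feature stability scores of Blanchet et al. (2024).

The proofs build on two known devices. The first is that Gaussian noise converts a displacement into a KL cost. This is the shifted divergence argument of Feldman et al. (2018) and Altschuler and Chewi (2023), with continuous-time versions in Bobkov et al. (2001) and Arnaudon et al. (2006). The second is a random polytope, as in Nazarov (2003), which we analyze as a random covering of the sphere (Wyner, 1967). The link between them is that added noise never lowers a convex risk, and that at the right noise level its KL cost matches the random construction.

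**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, and $\mathrm{law}(\cdot)$ for the distribution of a random variable. A data point is $(x,y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a standard Borel space. The vector $x$ may be moved. The variable $y$ contains the label and any features that may not be moved. The reference distribution is $\mathbb P_0$, and $\mathbb P_0=\gamma_d$ means that $y$ is constant and $x\sim\gamma_d$. The model is fixed, so its loss is a Borel function $\ell:\mathbb R^d\times\mathcal Y\to\mathbb R_+$. We use $\infty\cdot0=0$ and $\inf\emptyset=\infty$.

## 2 Model Comparison Framework

In this section we recall the criterion, state the comparison and its sharpness, and give extensions. The longer proofs are in Appendix A.

### 2.1 The OT-based criterion and its two endpoints

Fix a risk threshold $r>0$ and prices $\theta_1\in(0,\infty)$ and $\theta_2\in(0,\infty]$. Unless stated otherwise, $\phi(t)=t\log t-t+1$. The criterion of Blanchet et al. (2024) is

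$$
\mathfrak R=\left\{\begin{array}{cl}\inf&\theta_1\,\mathbb E\big[W|X-\hat X|^2\big]+\theta_2\,\mathbb E[\phi(W)]\\ \text{s.t.}&(\hat X,Y)\sim\mathbb P_0,\quad W\ge0,\quad\mathbb E[W]=1,\quad\mathbb E[W\ell(X,Y)]\ge r,\end{array}\right. \tag{P}
$$

where the infimum runs over joint laws of $(\hat X,X,Y,W)$. The reweighting-only criterion is

$$
\mathfrak S=\inf\{\mathrm{KL}(\mathbb Q\|\mathbb P_0):\ \mathbb E_{\mathbb Q}[\ell]\ge r\}.
$$

The corruption-only criterion $\mathfrak T$ is the value of (P) at $(\theta_1,\theta_2)=(1,\infty)$. Clearly $\mathfrak R\le\theta_1\mathfrak T$, and $\mathfrak R\le\theta_2\mathfrak S$ when $\theta_2<\infty$.

It is convenient to account for the two costs separately.

**Definition 2.1 (Budgets).** A random triple $(\hat X,X,Y)$ *has budget* $(\kappa,\delta)\in\mathbb R_+^2$ if

$$
\mathrm{KL}\big(\mathrm{law}(\hat X,Y)\,\|\,\mathbb P_0\big)\le\kappa\qquad\text{and}\qquad\mathbb E|X-\hat X|^2\le\delta^2 .
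$$

A budget *reaches* $r$ if some triple with that budget satisfies $\mathbb E\,\ell(X,Y)\ge r$.

**Proposition 2.1.** $\mathfrak R=\inf\{\theta_2\kappa+\theta_1\delta^2:\ (\kappa,\delta)\text{ reaches }r\}$.

A comparison of $\mathfrak R$ with $\mathfrak S$ requires some regularity of the data and of the loss, as Section 3 shows.

**Assumption (G).** Under $\mathbb P_0$ we can write $\hat X=M+G$, where $G\sim\gamma_d$ is independent of $(M,Y)$.

The law of $(M,Y)$ is arbitrary. Thus (G) covers Gaussian classes with identity covariance, mixtures of these, and empirical measures smoothed by a Gaussian kernel. For noise of variance $\sigma^2$, rescale $x$ and replace $\theta_1$ by $\sigma^2\theta_1$.

Let $\mathcal L_\infty$ be the class of losses that are convex in $x$. For real $K\ge1$, let $\mathcal L_K$ be the class of losses

$$
\ell(x,y)=\max_{1\le j\le K}\ \langle a_j(y),x\rangle+b_j(y)
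$$

with Borel coefficients and bounded slopes $a_j$. The piecewise linear losses of Blanchet et al. (2024) have this form.

### 2.2 Sharp comparison and its interpretation

For $\kappa\ge0$, let $v\ge1$ solve $\frac d2(v-1-\log v)=\kappa$, and put $I_0=\frac d2\log v$. Define

$$
m_\kappa(I)=\begin{cases}\sqrt{2(\kappa+I)},&0\le I\le I_0,\\[2pt] \sqrt{dv\,(1-e^{-2I/d})},&I\ge I_0.\end{cases}
$$

Both expressions equal $\sqrt{d(v-1)}$ at $I_0$. For $K\in[1,\infty]$, set

$$
F_{d,K}(\kappa,\delta)=\max_{0\le I\le\log K}\Big\{\tfrac12\big(m_\kappa(I)+\delta\big)^2-I\Big\},\qquad 
\Phi_{d,K}(\rho)=\max_{\theta_2\kappa+\theta_1\delta^2\le\rho}F_{d,K}(\kappa,\delta). \tag{2.1}
$$

Since $m_\kappa(I)^2\le dv$, the maxima are attained and $F_{d,K}$ is continuous.

**Theorem 2.1 (Lower bound on the joint criterion).** Suppose that (G) holds, $\ell\in\mathcal L_K$ for some $K\in[1,\infty]$, and $\mathfrak R<\infty$. Then

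$$
\mathfrak S\le\Phi_{d,K}(\mathfrak R).
$$

The bound involves neither the threshold $r$ nor a Lipschitz constant of the loss. The next theorem shows that it is nearly attained.

**Theorem 2.2 (Matching construction).** Let $\mathbb P_0=\gamma_d$ with $d\ge10$, and let $K\in[1,\infty]$ and $\rho>0$. There are a threshold $r$ and a $1$-Lipschitz convex piecewise linear loss, with at most $3d^2K$ pieces, such that

$$
\mathfrak R\le\rho\qquad\text{and}\qquad\mathfrak S\ge\Big(1-\frac9d\Big)\Phi_{d,K}(\rho)-2\log d-5 .
$$

**Remark 2.1 (Structure of the extremal loss).** The loss is $\max\{0,\max_j\langle a_j,x\rangle\}$ for about $e^I$ random unit vectors $a_j$. After a reweighting of cost $\kappa$, a typical sample has inner product about $m=m_\kappa(I)$ with its best vector. Moving each sample by $\delta$ along its own best vector raises the risk to $m+\delta$. Reweighting alone must pay $(m+\delta)^2/2$ to reach this level in one direction, and saves only about $I$ from the choice of direction. This explains (2.1).

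To state simpler consequences, we normalize the criterion as

$$
\mathfrak H=\Big(\frac1{\theta_2}+\frac1{2\theta_1}\Big)\mathfrak R .
$$

**Corollary 2.1 (Explicit bounds).** Under the assumptions of Theorem 2.1,

$$
\mathfrak S\le\mathfrak H+4\,d^{1/3}\mathfrak H^{2/3}\qquad\text{and}\qquad\mathfrak S\le\tfrac12\mathfrak T+\tfrac34\,d^{1/3}\mathfrak T^{2/3}.
$$

If $K<\infty$, then also $\mathfrak S\le\mathfrak H+2\sqrt{\mathfrak H\log K}$. If $\mathbb P_0=\gamma_d$, then $\mathfrak H\le\mathfrak S$.

**Corollary 2.2 (Sharp asymptotics).** Fix $\theta_1$, $\theta_2$ and $\rho>0$, and put $\delta_0=\sqrt{\rho/\theta_1}$. Let $\mathfrak S^\star_{d,K}$ be the supremum of $\mathfrak S$ over all $\mathbb P_0$ satisfying (G), all $\ell\in\mathcal L_K$ and all $r$ for which $\mathfrak R\le\rho$. As $\min\{d,K\}\to\infty$,

$$
\mathfrak S^\star_{d,K}=(1+o(1))\Big(\delta_0\tau-\frac{\tau^4}{4d}\Big),\qquad\tau=\min\big\{\sqrt{2\log K},\ (d\delta_0)^{1/3}\big\}.
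$$

In particular, $\mathfrak S^\star_{d,\infty}=(\frac34+o(1))\,d^{1/3}(\rho/\theta_1)^{2/3}$. The same formulas hold if $\mathbb P_0$ is restricted to $\gamma_d$.

**Remark 2.2 (Effect of $\theta_1$, $\theta_2$ and $K$).**

(i) For fixed $\rho$, the largest gap grows like $\sqrt{\log K}$ and saturates when $\log K$ reaches order $d^{2/3}$. Its leading term does not depend on $\theta_2$.

(ii) For $\mathbb P_0=\gamma_d$ and $\ell\in\mathcal L_K$, Corollary 2.1 gives $\mathfrak H/\mathfrak S\to1$ as $\mathfrak S/\min\{d,\log K\}\to\infty$, uniformly in the prices. In that regime, varying $(\theta_1,\theta_2)$ only rescales the reweighting-only criterion, to leading order.

### 2.3 Other losses and reference distributions

**0/1 loss function.** Let $\mathcal Y$ be finite, let $f$ be a Borel classifier, and let $\ell(x,y)=\mathbb 1\{f(x)\ne y\}$. We say that $f$ has *convex regions* if $A_y=\{x:f(x)=y\}$ is convex for every label $y$ that occurs under $\mathbb P_0$. Multi-class linear classifiers, with ties resolved toward the smallest index, have this property. The loss is no longer convex, but the same law holds.

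**Theorem 2.3 (0/1 loss).** Fix $\theta_1$, $\theta_2$, $\rho>0$ and $r\in(0,1)$. Let $p_d^\star$ be the infimum of the error rate $\mathbb E_{\mathbb P_0}[\ell]$ over all finite label sets, all $\mathbb P_0$ satisfying (G), and all classifiers with convex regions for which $\mathfrak R\le\rho$. As $d\to\infty$,

$$
\log\frac1{p_d^\star}=\Big(\frac34+o(1)\Big)\,d^{1/3}\Big(\frac\rho{r\theta_1}\Big)^{2/3}.
$$

This rate is attained by multi-class linear classifiers with $\mathbb P_0=\gamma_d$. The result also holds when (P) uses the $\chi^2$ cost $\phi(t)=(t-1)^2$.

For an error rate $p\le r$, the criterion $\mathfrak S$ is the KL divergence of Bernoulli$(r)$ from Bernoulli$(p)$, which is $r\log(1/p)+O(1)$. Theorem 2.3 therefore also determines the largest $\mathfrak S$ to leading order.

**Remark 2.3 (Reverse Gaussian concentration).** Fix $t>0$ and $r\in(0,1)$, and take $\theta_1=1$, $\theta_2=\infty$ and $\rho=rt^2$. For convex Borel sets $A\subset\mathbb R^d$, the theorem gives

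$$
\gamma_d\{x:\mathrm{dist}(x,A^c)\le t\}\ge r\quad\Longrightarrow\quad\gamma_d(A^c)\ge\exp\Big(-\big(\tfrac34+o(1)\big)d^{1/3}t^{4/3}\Big).
$$

The polytopes in the proof show that this is sharp.

**Reference densities with Lipschitz score.** The exponent $1/3$ does not depend on an exact Gaussian component, and it does not require log-concavity.

**Theorem 2.4.** Suppose that, for almost every $y$, the conditional law of $\hat X$ given $Y=y$ under $\mathbb P_0$ has a density $e^{-U_y}$ with $U_y\in C^2(\mathbb R^d)$ and $\|\nabla^2U_y\|_{\mathrm{op}}\le1$. Then every $\ell\in\mathcal L_\infty$ satisfies

$$
\mathfrak S\le4\,\mathfrak H+7\,d^{1/3}\mathfrak H^{2/3}.
$$

Since $\gamma_d$ satisfies this assumption, Corollary 2.2 shows that the order $d^{1/3}$ is optimal here as well.

### 2.4 Feature stability analysis

Blanchet et al. (2024) rank features by the score $\mathfrak R_i$ obtained when only feature $i$ may be moved. This is our setting with $d=1$, after placing the other features in $y$.

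Suppose that $\theta_2<\infty$, that (G) holds for this splitting, that the loss is convex in feature $i$, and that $0<\mathfrak R_i<\infty$. Let $\mathfrak H_i$ be the normalized score. The criterion $\mathfrak S$ is the same for all features, so Corollary 2.1 gives, for every other feature $j$,

$$
\mathfrak R_j\ \le\ \theta_2\mathfrak S\ \le\ \Big(1+\frac{\theta_2}{2\theta_1}\Big)\big(1+4\,\mathfrak H_i^{-1/3}\big)\,\mathfrak R_i .
$$

Thus a feature with Gaussian noise can look much more sensitive than another only if its normalized score is small or $\theta_2/\theta_1$ is large. This conclusion does not cover categorical features.

## 3 Stylized examples

The first example shows that the joint criterion can be far below *both* endpoints at once. The others show what fails without our assumptions.

**(i) Stable at both endpoints, unstable jointly.** Let $\theta_2<\infty$ and $r\in(\frac12,1)$. Take the linear classifier of Appendix A.6, with vectors $u_j$ and error rate $p>0$. Let half of the data have label $0$ and law $\gamma_d$, and let the other half have label $1$ and law $\mathcal N(Lu_1,\mathrm{Id})$.

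The $u_j$ are distinct unit vectors, so the distance from $Lu_1$ to $A_1^c$ tends to infinity with $L$. For large $L$ the overall error rate is therefore at most $p$, and $\mathfrak S$ is at least of order $d^{1/3}$. Also $\mathfrak T\to\infty$ as $L\to\infty$, since mass $r-\frac12$ with label $1$ must end outside $A_1$. Yet $\mathfrak R\le\rho+\theta_2\log2$: put all the weight on label $0$, then corrupt. By Theorem 2.3, bounded $\mathfrak R$ allows no larger order of $\mathfrak S$.

**(ii) Nonconvex losses.** Let $\mathbb P_0=\gamma_1$, $r=\frac12$ and $\ell(x)=(1-n\,\mathrm{dist}(x,\mathbb Z))_+$. Rounding to the nearest integer gives $\mathfrak R\le\theta_1/4$. A feasible reweighting must put mass at least $\frac12$ on $\{\ell>0\}$, whose Gaussian measure tends to zero. Hence $\mathfrak S\to\infty$ as $n\to\infty$.

**(iii) Unsmoothed data.** Suppose that $\hat X$ has bounded support, as it does under an empirical measure. Let $\ell$ be the distance to the convex hull of the support. Then $\mathfrak S=\infty$ and $\mathfrak R<\infty$.

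**(iv) The $\chi^2$ cost with convex losses.** Let $\mathbb P_0=\gamma_1$, $\ell(x)=(x-t)_+$ and $r=t^{-2}$, where $t\ge1$. Moving a random fraction $t^{-2}$ of the data to $t+1$ reaches $r$ at cost at most $5\theta_1$. On the other hand, $\mathbb E_{\mathbb P_0}[\ell^2]\le e^{-t^2/2}$. By Cauchy–Schwarz, reweighting alone needs $\mathbb E(W-1)^2\ge t^{-4}e^{t^2/2}-1$. So Theorem 2.1 has no $\chi^2$ analogue, even for $d=1$.

## 4 Closing Remarks

For convex losses on Gaussian-smoothed data, stability under KL reweighting implies a quantified amount of stability under the joint perturbations of Blanchet et al. (2024). The function $\Phi_{d,K}$ describes this implication up to the errors in Theorem 2.2.

Two questions remain open. Those errors leave the exact bound undetermined when $d$, $K$ or $\rho$ is small. We also do not know the best constant in Theorem 2.4.

## A Proofs

We use the chain rule, convexity and data processing for the KL divergence. We also use the Donsker–Varadhan inequality

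$$
\mathbb E_{\mathbb Q}[g]\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}[e^g], \tag{A.1}
$$

valid when $g$ is bounded below or $\mathbb Q$-integrable.

### A.1 Proof of Proposition 2.1

Take a feasible $(\hat X,X,Y,W)$ in (P) with finite cost, and change the probability measure by the density $W$. The weighted expectations in (P) become ordinary expectations. The new law of $(\hat X,Y)$ has density $\mathbb E[W\mid\hat X,Y]$ with respect to $\mathbb P_0$. By Jensen's inequality its KL divergence is at most $\mathbb E\phi(W)$. This gives a budget that reaches $r$ at no greater cost.

Conversely, take a triple with $\nu=\mathrm{law}(\hat X,Y)\ll\mathbb P_0$. Draw $(\hat X,Y)$ from $\mathbb P_0$ instead, keep the conditional law of $X$, and set $W=\frac{d\nu}{d\mathbb P_0}(\hat X,Y)$. The weighted expectations equal the original ones, and $\mathbb E\phi(W)=\mathrm{KL}(\nu\|\mathbb P_0)$. $\square$

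If $\mathfrak R<\infty$, there is consequently a sequence of budgets reaching $r$ that converges to a point with $\theta_2\kappa+\theta_1\delta^2=\mathfrak R$. We may take $\delta>0$ along the sequence, because enlarging a budget preserves reaching. Any continuous bound on $\mathfrak S$ proved for such budgets can be evaluated at the limit. There, Cauchy–Schwarz gives

$$
\big(\sqrt\kappa+\delta/\sqrt2\big)^2\le\mathfrak H. \tag{A.2}
$$

We use this passage to the limit without further comment.

### A.2 Two ways to replace a corruption by a reweighting

Assume (G), and let $(\hat X,X,Y)$ have budget $(\kappa,\delta)$ with $\delta>0$. Write $\Omega=(M,Y)$, and let $\bar{\mathbb P}$ be the reference law of $(\Omega,M+G)$.

Attach $M$ to the given triple by drawing it from its conditional law under $\bar{\mathbb P}$ given $(\hat X,Y)$. The chain rule gives

$$
\mathrm{KL}\big(\mathrm{law}(\Omega,\hat X)\,\|\,\bar{\mathbb P}\big)\le\kappa .
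$$

Put $\xi=\hat X-M$. If $\kappa>0$, apply (A.1) to $\frac12(1-1/v)|\xi|^2$. The right side is at most $\kappa+\frac d2\log v=\frac d2(v-1)$, so

$$
\mathbb E|\xi|^2\le dv. \tag{A.3}
$$

If $\kappa=0$, then $\xi\sim\gamma_d$ and (A.3) again holds.

**Lemma A.1 (Adding noise).** Let $G'\sim\gamma_d$ be independent of everything else. For $s\in(0,1)$,

$$
\mathrm{KL}\big(\mathrm{law}(X+\sqrt sG',Y)\,\|\,\mathbb P_0\big)\le B_s(\kappa,\delta):=\kappa+\frac{\delta^2}{2s}+\frac d2\Big(\frac{sv}{1-s}+\log(1-s)\Big).
$$

Moreover, some $s\in(0,1)$ with $s\le(\delta^2/d)^{1/3}$ satisfies

$$
B_s(\kappa,\delta)\le\big(\sqrt\kappa+\delta/\sqrt2\big)^2+\delta\sqrt{d\log v}+\tfrac34d^{1/3}\delta^{4/3}. \tag{A.4}
$$

*Proof.* Let $\bar{\mathbb P}_s$ be the reference law of $(\Omega,M+\sqrt{1-s}\,G)$. Comparing Gaussian densities gives

$$
\mathrm{KL}\big(\mathrm{law}(\Omega,\hat X)\|\bar{\mathbb P}_s\big)=\mathrm{KL}\big(\mathrm{law}(\Omega,\hat X)\|\bar{\mathbb P}\big)+\frac{s\,\mathbb E|\xi|^2}{2(1-s)}+\frac d2\log(1-s).
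$$

Now compare $(\Omega,\hat X,X+\sqrt sG')$ with $(\Omega',X',X'+\sqrt sG')$, where $(\Omega',X')\sim\bar{\mathbb P}_s$. By convexity, the conditional divergence of the third coordinates is at most $\mathbb E|X-\hat X|^2/(2s)$ on average. In the second triple, the third coordinate and the $y$-component of $\Omega'$ have joint law $\mathbb P_0$. The first claim follows from the chain rule, data processing and (A.3).

For the second claim, put $q=s/(1-s)$. Since $\log(1+q)\ge q-q^2/2$,

$$
B_s\le\kappa+\frac{\delta^2}2+\frac{\delta^2}{2q}+\frac{qd(v-1)}2+\frac{dq^2}4 .
$$

Choose $1/q=\sqrt{d(v-1)}/\delta+(d/\delta^2)^{1/3}$. Then $s\le q\le(\delta^2/d)^{1/3}$, and the last three terms sum to at most $\delta\sqrt{d(v-1)}+\frac34d^{1/3}\delta^{4/3}$. Finally, $d(v-1)=2\kappa+d\log v$, which gives (A.4). $\square$

Expanding $\kappa=\frac d2(e^{\log v}-1-\log v)$ in powers of $\log v$ also gives

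$$
d\log v\le\min\big\{2\sqrt{d\kappa},\ (12d^2\kappa)^{1/3}\big\}. \tag{A.5}
$$

If $\ell$ is convex in $x$, Jensen's inequality gives $\mathbb E\ell(X+\sqrt sG',Y)\ge\mathbb E\ell(X,Y)$. For convex losses, therefore,

$$
\mathfrak S\le B_s(\kappa,\delta)\quad\text{whenever }(\kappa,\delta)\text{ reaches }r. \tag{A.6}
$$

**Lemma A.2 (Translating the pieces).** If $\ell\in\mathcal L_K$ with $K<\infty$ and $(\kappa,\delta)$ reaches $r$, then

$$
\mathfrak S\le\kappa+\delta\sqrt{2(\kappa+\log K)}+\frac{\delta^2}2=\frac12\Big(\sqrt{2(\kappa+\log K)}+\delta\Big)^2-\log K .
$$

*Proof.* Take a triple with this budget and $\mathbb E\ell(X,Y)\ge r$. If all slopes $a_j(Y)$ vanish almost surely, then $\mathbb E\ell(\hat X,Y)\ge r$ and $\mathfrak S\le\kappa$. Assume otherwise.

For $t\ge0$, let $\alpha_t(x,y)$ be the slope $a_j(y)$ of the first index that maximizes

$$
\langle a_j(y),x\rangle+b_j(y)+\tfrac t2|a_j(y)|^2, \tag{A.7}
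$$

and put $D_t=\alpha_t(\hat X,Y)$.

For fixed $t$, pieces with different slopes tie with probability zero, since $\hat X$ has a density given $Y$. By bounded convergence, $t\mapsto\mathbb E|D_t|^2$ is continuous. It tends to $\mathbb E\max_j|a_j(Y)|^2>0$ as $t\to\infty$. We can therefore choose $t>0$ with $t^2\mathbb E|D_t|^2=\delta^2$.

Set $X^*=\hat X+tD_t$. Maximizing over $x$ for each piece separately shows that $X^*$ maximizes $\ell(x,Y)-|x-\hat X|^2/(2t)$. Hence

$$
\mathbb E\ell(X^*,Y)\ge\mathbb E\ell(X,Y)+\frac{\delta^2-\mathbb E|X-\hat X|^2}{2t}\ge r .
$$

The map $\alpha_t(\cdot,y)$ is a subgradient of the maximum of (A.7), which is convex in $x$. It is therefore monotone, and $x\mapsto x+t\alpha_t(x,y)$ is injective. The latter map is a translation on each of finitely many Borel cells, so it preserves Lebesgue measure.

Take densities with respect to the product of the reference law of $\Omega$ and Lebesgue measure. The density of $(\Omega,X^*)$, evaluated at $(\Omega,X^*)$, then equals the density of $(\Omega,\hat X)$, evaluated at $(\Omega,\hat X)$. Consequently,

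$$
\mathfrak S\le\mathrm{KL}\big(\mathrm{law}(\Omega,X^*)\|\bar{\mathbb P}\big)\le\kappa+\tfrac12\mathbb E\big[|\xi+tD_t|^2-|\xi|^2\big]=\kappa+t\,\mathbb E\langle\xi,D_t\rangle+\frac{\delta^2}2 .
$$

For $\lambda>0$, inequality (A.1) gives

$$
\mathbb E\Big[\lambda\langle\xi,D_t\rangle-\frac{\lambda^2}2|D_t|^2\Big]\le\kappa+\log\sum_j\mathbb E_{\bar{\mathbb P}}\,e^{\lambda\langle G,a_j(Y)\rangle-\lambda^2|a_j(Y)|^2/2}\le\kappa+\log K .
$$

Optimizing over $\lambda$ yields $t\,\mathbb E\langle\xi,D_t\rangle\le\delta\sqrt{2(\kappa+\log K)}$. $\square$

### A.3 Proof of Theorem 2.1

Let $(\kappa,\delta)$ reach $r$ with $\delta>0$, as witnessed by $(\hat X,X,Y)$. It suffices to prove $\mathfrak S\le F_{d,K}(\kappa,\delta)$.

For $I>I_0$, put

$$
s=1-ve^{-2I/d}\in(0,1),\qquad m=m_\kappa(I)=\sqrt{d(v-1+s)},\qquad\delta_I=\frac{ms}{1-s}.
$$

As $I$ increases from $I_0$ to $\infty$, the number $\delta_I$ increases continuously from $0$ to $\infty$. Since $\kappa+\frac d2\log(1-s)=\frac d2(v-1)-I$, we have

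$$
B_s(\kappa,\delta_I)+I=\frac d2\Big(v-1+\frac{sv}{1-s}\Big)+\frac{m^2s}{2(1-s)^2}=\frac{m^2}{2(1-s)}+\frac{m^2s}{2(1-s)^2}=\frac{m^2}{2(1-s)^2}.
$$

As $m+\delta_I=m/(1-s)$, this says that

$$
B_s(\kappa,\delta_I)=\tfrac12(m+\delta_I)^2-I. \tag{A.8}
$$

Let $I^*$ solve $\delta_{I^*}=\delta$. There are three cases.

(i) If $\log K\ge I^*$, apply (A.6) and (A.8) at $I=I^*$.

(ii) If $\log K\le I_0$, Lemma A.2 bounds $\mathfrak S$ by the objective in (2.1) at $I=\log K$.

(iii) If $I_0<\log K<I^*$, take $I=\log K$, so that $\delta_I<\delta$. We remove part of the corruption with each lemma. Put

$$
\tilde X=\hat X+\frac{\delta_I}\delta(X-\hat X),\qquad\kappa'=\tfrac12(m+\delta_I)^2-I .
$$

Apply Lemma A.1 to $(\hat X,\tilde X,Y)$. By (A.8), the triple $(\tilde X+\sqrt sG',\,X+\sqrt sG',\,Y)$ has budget $(\kappa',\delta-\delta_I)$. By Jensen's inequality, this budget reaches $r$. Lemma A.2 now gives

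$$
\mathfrak S\le\tfrac12\Big(\sqrt{2(\kappa'+I)}+\delta-\delta_I\Big)^2-I=\tfrac12(m+\delta)^2-I\le F_{d,K}(\kappa,\delta).\qquad\square
$$

### A.4 Proof of Theorem 2.2

We first record a covering estimate.

**Lemma A.3.** Let $2\le k\le d$, $I\ge0$, $\mu=\sqrt{1-e^{-2I/d}}$ and $N=\lceil2d^2e^I\rceil$. Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\mathbb R^k$. The probability that $\max_j\langle u_j,x\rangle\ge\mu|x|$ is the same for all $x\ne0$, and is at least $1-e^{-d}$.

*Proof.* The first claim is rotation invariance. Let $V_k$ be the volume of the unit ball of $\mathbb R^k$. The cap $\{u:\langle u,x\rangle\ge\mu|x|\}$ projects onto a $(k-1)$-dimensional ball of radius $\sqrt{1-\mu^2}$, while the whole sphere has area $kV_k\le2kV_{k-1}$. So the cap has probability at least $(1-\mu^2)^{(k-1)/2}/(2k)\ge e^{-I}/(2d)$. All $N$ vectors miss it with probability at most $e^{-d}$. $\square$

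Choose $(\kappa,\delta,I)$ attaining $\Phi:=\Phi_{d,K}(\rho)$, and write $m=m_\kappa(I)$.

**Step 1: $I^2\le d\Phi$.** If $I\le I_0$, then (A.5) gives $I^2\le d\kappa\le d\Phi$.

If $I>I_0$, the left derivative in $I$ of the objective in (2.1) is nonnegative. That is, $(m+\delta)ve^{-2I/d}\ge m$. Hence

$$
2I+\frac{2I^2}d\le d(e^{2I/d}-1)=\frac{m^2e^{2I/d}}v\le m(m+\delta)\le2(\Phi+I),
$$

which proves the claim.

**Step 2: the loss.** Take $\mu$, $N$ and $u_j$ from Lemma A.3, in the hyperplane orthogonal to the last basis vector $e_d$. Define $\sigma>0$ and $b\ge0$ by

$$
\sigma^2=\min\{v,e^{2I/d}\},\qquad b^2=2\kappa-d(\sigma^2-1-\log\sigma^2).
$$

Then $\mathrm{KL}(\mathcal N(be_d,\sigma^2\mathrm{Id})\|\gamma_d)=\kappa$. Checking the two branches of $m_\kappa$ gives $m^2=b^2+\mu^2\sigma^2d$. Define unit vectors and a loss by

$$
a_j=\frac{be_d+\mu\sigma\sqrt d\,u_j}m,\qquad\ell(x)=\max\Big\{0,\ \max_{j\le N}\langle a_j,x\rangle\Big\}.
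$$

If $m=0$, take $a_j=e_d$ instead. The loss has $N+1\le3d^2e^I\le3d^2K$ pieces. Set $r=(1-3/d)(m+\delta)$.

**Step 3: the joint criterion.** Let $\hat X=be_d+\sigma G$, where $G=(G^\perp,G_d)\sim\gamma_d$. Obtain $X$ by moving $\hat X$ a distance $\delta$ along a vector $a_j$ that maximizes $\langle a_j,\hat X\rangle$. This triple has budget $(\kappa,\delta)$.

If $m=0$, then $\mathbb E\ell(X)\ge\delta\ge r$. Otherwise let $E$ be the event $\{\max_j\langle u_j,G^\perp\rangle\ge\mu|G^\perp|\}$. Since $\ell\ge0$,

$$
\ell(X)\ge\mathbb 1_E\Big(\frac{b(b+\sigma G_d)+\mu^2\sigma^2\sqrt d\,|G^\perp|}m+\delta\Big).
$$

By Lemma A.3, $\mathbb P(E\mid G)$ is a constant that is at least $1-e^{-d}$. The Gaussian Poincaré inequality gives $\mathrm{Var}|G^\perp|\le1$, so $\sqrt d\,\mathbb E|G^\perp|\ge d-2$. Averaging over $G$ and the $u_j$,

$$
\mathbb E\ell(X)\ge(1-e^{-d})(1-2/d)(m+\delta)\ge r .
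$$

Fix a realization of the $u_j$ for which the expectation over $G$ is at least $r$. For this loss, $\mathfrak R\le\rho$.

**Step 4: the reweighting criterion.** We have $\mathbb E_{\gamma_d}e^{r\ell}\le(N+1)e^{r^2/2}$. Applying (A.1) to $r\ell$ gives

$$
\mathfrak S\ge\frac{r^2}2-\log(N+1)\ge\Big(1-\frac6d\Big)(\Phi+I)-I-\log(3d^2).
$$

By Step 1, $I\le(d+\Phi)/2$. The right side is therefore at least $(1-9/d)\Phi-3-\log(3d^2)$, and $3+\log3<5$. $\square$

### A.5 Proofs of Corollaries 2.1 and 2.2

*Proof of Corollary 2.1.* Combining (A.2) with (A.4)–(A.6) gives

$$
\mathfrak S\le\mathfrak H+\big(\sqrt2\cdot12^{1/6}+\tfrac34\cdot2^{2/3}\big)d^{1/3}\mathfrak H^{2/3},
$$

and the constant is less than $4$. Taking $\kappa=0$ in (A.4) gives the bound in terms of $\mathfrak T$. The bound in terms of $K$ follows from Lemma A.2 and (A.2).

Now let $\mathbb P_0=\gamma_d$. Take $\mathbb Q$ with $\mathbb E_{\mathbb Q}\ell\ge r$ and $k=\mathrm{KL}(\mathbb Q\|\gamma_d)<\infty$. Let $w$ be its quadratic Wasserstein distance from $\gamma_d$. If $\theta_2=\infty$, Talagrand's inequality $w^2\le2k$ gives $\mathfrak H\le k$.

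Otherwise let $(\mathbb Q_t)_{0\le t\le1}$ be the displacement interpolation from $\gamma_d$ to $\mathbb Q$. Displacement convexity (McCann, 1997) gives

$$
\mathrm{KL}(\mathbb Q_t\|\gamma_d)\le tk-\tfrac12t(1-t)w^2 .
$$

The distance from $\mathbb Q_t$ to $\mathbb Q$ is $(1-t)w$. For $t=2\theta_1/(2\theta_1+\theta_2)$, the terms in $w^2$ cancel in the total cost. Thus $\mathfrak R\le\theta_2tk$, which is $\mathfrak H\le k$. $\square$

*Proof of Corollary 2.2.* Write

$$
\Gamma(d,K)=\max_{0\le t\le\sqrt{2\log K}}\Big\{\delta_0t-\frac{t^4}{4d}\Big\}=\delta_0\tau-\frac{\tau^4}{4d}.
$$

Then $\Gamma(d,K)\ge\frac34\delta_0\tau\to\infty$.

*Upper bound.* In (2.1), $\kappa$ is bounded and $\delta\le\delta_0$. By (A.5), $v-1=O(d^{-1/2})$ and $I_0=O(\sqrt d)$.

If $I\le I_0$, put $t=\sqrt{2I}$. Then $t^4/d=O(1)$, and the objective is at most $\delta_0t+O(1)\le\Gamma(d,K)+O(1)$.

If $I>I_0$, put $t=m_\kappa(I)/\sqrt v$. Then

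$$
I=-\frac d2\log\Big(1-\frac{t^2}d\Big)\ge\frac{t^2}2+\frac{t^4}{4d},
$$

and in particular $t\le\sqrt{2\log K}$. Fix $\varepsilon\in(0,1)$. We have $\frac12(v-1)t^2\le\frac{\varepsilon t^4}{4d}+\frac{d(v-1)^2}{4\varepsilon}$. For large $d$, the objective is therefore at most

$$
(1+\varepsilon)\delta_0t-(1-\varepsilon)\frac{t^4}{4d}+O(1/\varepsilon)\le(1+\varepsilon)\,c\,\Gamma(d,K)+O(1/\varepsilon),
$$

where $c=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{1/3}$ and we substituted $t=ct'$. Theorem 2.1 now gives $\mathfrak S^\star_{d,K}\le(1+o(1))\Gamma(d,K)$.

*Lower bound.* Take $\kappa=0$, $\delta=\delta_0$ and $I=\tau^2/2$. Then $m_0(I)^2\ge\tau^2-\tau^4/(2d)$ and $\tau^2/d\to0$. It follows that $\Phi_{d,K}(\rho)\ge(1-o(1))\Gamma(d,K)$.

Apply Theorem 2.2 with

$$
d'=\min\{d,\lceil(\log K)^2\rceil\},\qquad K'=K/(3d'^2).
$$

Regard the resulting loss as a function on $\mathbb R^d$ that depends on the first $d'$ coordinates. It has at most $K$ pieces. This embedding leaves $\mathfrak S$ unchanged, by data processing, and does not increase $\mathfrak R$.

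For finite $K$ we have $\log K'\sim\log K$. If $d'=d$, concavity in $t$ gives $\Gamma(d,K')\ge(1-o(1))\Gamma(d,K)$; this is trivial when $K=\infty$. If $d'<d$, then

$$
\Gamma(d',K')\ge\delta_0\sqrt{2\log K'}-1\ge(1-o(1))\Gamma(d,K).
$$

Finally, $d'\to\infty$, and $\Gamma(d,K)$ is at least a constant times $d'^{1/4}$. So the errors in Theorem 2.2 are negligible. $\square$

### A.6 Proof of Theorem 2.3

*Lower bound on the error rate.* Let $p$ be the error rate of a classifier with convex regions and $\mathfrak R\le\rho$. Fix $\varepsilon>0$. Take a triple with budget $(\kappa,\delta)$ of cost at most $\rho+\varepsilon$ such that $\mathbb P(X\notin A_Y)\ge r$.

Using extra randomness if needed, choose an event $E\subset\{X\notin A_Y\}$ of probability exactly $r$. Let $\nu_E$ and $\nu_{E^c}$ be the conditional laws of $(\hat X,Y)$. The mutual information between $\mathbb 1_E$ and $(\hat X,Y)$ is at most $\log2$, so

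$$
r\,\mathrm{KL}(\nu_E\|\mathbb P_0)+(1-r)\,\mathrm{KL}(\nu_{E^c}\|\mathbb P_0)\le\kappa+\log2 .
$$

For $x\notin A_y$, convexity provides a unit vector $n(x,y)$ with $\langle n(x,y),a-x\rangle\le0$ for all $a\in A_y$. For each $y$, the pairs $(x,n)$ satisfying these inequalities form a closed set with compact sections, so $n$ can be chosen Borel.

Conditionally on $E$, the triple $(\hat X,\,X+\varepsilon n(X,Y),\,Y)$ has budget

$$
\kappa_1=\frac{(\rho+\varepsilon)/\theta_2+\log2}r,\qquad\delta_1=\sqrt{\frac{\rho+\varepsilon}{r\theta_1}}+\varepsilon .
$$

These numbers do not depend on $d$. Let $\mathbb Q$ be the conditional law of $(X+\varepsilon n+\sqrt sG',Y)$ given $E$, with $s\le(\delta_1^2/d)^{1/3}$ chosen as in Lemma A.1. By (A.4) and (A.5),

$$
\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\tfrac34d^{1/3}\delta_1^{4/3}+O(d^{1/4}).
$$

The noisy point is misclassified whenever $\varepsilon+\sqrt s\langle n,G'\rangle>0$. Since $s\to0$, the error rate under $\mathbb Q$ is $1-o(1)$. Data processing then gives

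$$
\mathrm{KL}(\mathbb Q\|\mathbb P_0)\ge(1-o(1))\log(1/p)-\log2 .
$$

All error terms are uniform in the classifier and in $\mathbb P_0$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the required upper bound on $\log(1/p_d^\star)$.

*Construction.* For large $d$, put

$$
\delta=\sqrt{\frac\rho{r\theta_1}},\qquad\tau=(d\delta)^{1/3},\qquad\mu=\frac\tau{\sqrt d},\qquad h=\mu(\sqrt d-\log d),
$$

and

$$
I=-\frac d2\log(1-\mu^2)=\frac{\tau^2}2+\frac{\tau^4}{4d}+O(1).
$$

By Lemma A.3 with $k=d$ and Fubini's theorem, there are $N\le3d^2e^I$ distinct unit vectors $u_j$ with

$$
\gamma_d\Big\{x:\max_j\langle u_j,x\rangle\ge\mu|x|\Big\}\ge1-e^{-d}.
$$

Since $\gamma_d\{|x|>\sqrt d-\log d\}\to1$, the set $\{\max_j\langle u_j,x\rangle>h\}$ has measure at least $r$ for large $d$.

Give class $0$ the score $0$ and class $j$ the score $\langle u_j,x\rangle-h-\delta$. Predict the class of highest score, resolving ties toward the smallest index. Let all data have label $0$ and law $\gamma_d$.

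Any point with $\max_j\langle u_j,x\rangle>h$ becomes misclassified after a move of length $\delta$. Moving a mass $r$ of such points gives $\mathfrak R\le\theta_1r\delta^2=\rho$. A union bound gives $p\le Ne^{-(h+\delta)^2/2}$. Hence

$$
\log\frac1p\ge\frac{(h+\delta)^2}2-I-\log(3d^2)\ge\tau\delta-\frac{\tau^4}{4d}-O(d^{1/6}\log d)=\Big(\frac34-o(1)\Big)d^{1/3}\delta^{4/3}.
$$

*The $\chi^2$ cost.* Since $t\log t-t+1\le(t-1)^2$, the $\chi^2$ criterion is at least the KL criterion. The lower bound on $p$ therefore still holds. The construction uses no reweighting, so it also still applies. $\square$

### A.7 Proof of Theorem 2.4

We show that every triple with budget $(\kappa,\delta)$ satisfies, for $0<s\le1$,

$$
\mathrm{KL}\big(\mathrm{law}(X+\sqrt sG',Y)\,\|\,\mathbb P_0\big)\le4\kappa+\frac{2\delta^2}s+2ds^2. \tag{A.9}
$$

The right side is affine in $(\kappa,\delta^2)$, and the coefficient of $\kappa$ is at least one. By conditioning on $Y$ and using the chain rule, it suffices to treat constant $Y$. Write $\pi=e^{-U}$ for the reference density.

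The plan is to compare with the Langevin diffusion that preserves $\pi$. Its drift could lower a convex risk, so we first move the data in the opposite direction.

**Step 1: the preliminary move is cheap.** For $|t|\le\frac12$, the map $\Psi_t(x)=x+t\nabla U(x)$ is a diffeomorphism of $\mathbb R^d$. Put

$$
J_t=U\circ\Psi_t-U-\log\det(\mathrm{Id}+t\nabla^2U).
$$

A change of variables gives $\int e^{-J_t}d\pi=1$. The Hessian bound gives $-J_{-1/2}\ge\frac38|\nabla U|^2-d\log2$. By (A.1),

$$
\mathbb E|\nabla U(\hat X)|^2\le\tfrac83(\kappa+d\log2)\le3\kappa+2d. \tag{A.10}
$$

In particular, every $J_t(\hat X)$ is integrable. Another change of variables gives

$$
\mathrm{KL}\big(\mathrm{law}(\Psi_t(\hat X))\|\pi\big)=\mathrm{KL}\big(\mathrm{law}(\hat X)\|\pi\big)+\mathbb EJ_t(\hat X).
$$

The first-order terms cancel between $t$ and $-t$:

$$
J_t+J_{-t}\le t^2|\nabla U|^2-\log\det\big(\mathrm{Id}-t^2(\nabla^2U)^2\big)\le t^2|\nabla U|^2+\tfrac43t^2d .
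$$

The divergence at $-t$ is nonnegative. Adding it to the divergence at $t=s/2$ and using (A.10), we obtain

$$
\mathrm{KL}\big(\mathrm{law}(\Psi_{s/2}(\hat X))\|\pi\big)\le2\kappa+\frac{s^2}4\Big(3\kappa+\frac{10}3d\Big)\le3\kappa+ds^2. \tag{A.11}
$$

**Step 2: comparison of paths.** Let $(\beta_t)$ be an independent standard Brownian motion, and put $\Delta=X-\hat X$. Define

$$
Z_t=\hat X+\frac ts\Delta+\frac{s-t}2\nabla U(\hat X)+\beta_t,\qquad0\le t\le s .
$$

Then $Z_0=\Psi_{s/2}(\hat X)$ and $Z_s=X+\beta_s$. Given $(\hat X,X)$, the process $Z$ is a Brownian motion with constant drift $\Delta/s-\frac12\nabla U(\hat X)$.

Compare it with the diffusion $dZ'_t=-\frac12\nabla U(Z'_t)\,dt+d\beta_t$, which has Lipschitz drift and invariant law $\pi$. Apply Girsanov's theorem conditionally on $(\hat X,X)$, with both processes started at the same point. Convexity, the chain rule and data processing then give

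$$
\mathrm{KL}\big(\mathrm{law}(Z_s)\|\pi\big)\le\mathrm{KL}\big(\mathrm{law}(Z_0)\|\pi\big)+\frac12\int_0^s\mathbb E\Big|\frac\Delta s+\frac{\nabla U(Z_t)-\nabla U(\hat X)}2\Big|^2dt .
$$

By (A.10),

$$
\mathbb E|Z_t-\hat X|^2\le2\delta^2+\frac{s^2}2(3\kappa+2d)+sd .
$$

Since $\nabla U$ is $1$-Lipschitz, the integral term is at most

$$
\frac{\delta^2}s+\frac s4\Big(2\delta^2+\frac{s^2}2(3\kappa+2d)+sd\Big)\le\kappa+\frac{2\delta^2}s+ds^2 .
$$

Together with (A.11), this proves (A.9).

**Step 3: conclusion.** We may assume $\mathfrak R<\infty$. Let $(\kappa,\delta)$ reach $r$ with $\delta>0$, and take $s=\min\{1,(\delta^2/d)^{1/3}\}$. Jensen's inequality and (A.9) give

$$
\mathfrak S\le4\kappa+2\delta^2+4d^{1/3}\delta^{4/3}.
$$

By (A.2), $\mathfrak S\le4\mathfrak H+4\cdot2^{2/3}d^{1/3}\mathfrak H^{2/3}$, and $4\cdot2^{2/3}<7$. $\square$
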